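# The Tucker 2 model at an elbow of the scree plot: a sharp threshold for finding the global optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plot the best fit of the Tucker 2 model against the total number of components. Suppose that at the chosen numbers of components the slope of the upper hull of this plot falls by a factor of at least $K$. For fixed $K>4$ we prove that the least squares approximation is unique, and that a solution with loss at most $1+\varepsilon$ times the minimum can be computed in time polynomial in the size of the data and in $1/\varepsilon$. For every $K<4$ uniqueness can fail, and the same task is NP-hard for some fixed $\varepsilon>0$.

## INTRODUCTION

This paper deals with the question when the least squares solution of the Tucker 2 model can actually be found. Kroonenberg and de Leeuw (1977) wanted an algorithm that converges to the global optimum, and had to settle for stationary points. The general problem is now known to be NP-hard.

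In practice, however, a solution is mainly wanted for numbers of components that the data single out. These lie at an *elbow* of the plot of best fit against number of components. The *ratio* of an elbow compares the slope before it with the slope after it (definitions 2.1 and 2.2). We show that the ratio 4 separates the easy cases from the hard ones.

- At an elbow with ratio $K>4$ the best approximation is unique, and a new algorithm with two eigenproblems per step converges to it from every start. From the usual start, the best of its first $N$ solutions has a loss of at most $1+16/(\theta^2N)$ times the global minimum, where $\theta=1-2/\sqrt K$.
- For every $K$ with $1\le K<4$ there is an $\varepsilon>0$ such that approximating the minimal loss within a factor $1+\varepsilon$ is NP-hard, even at elbows with ratio $K$.

The elbow is the only assumption in the first statement. There is no error model, and the proportion of variation explained may be arbitrarily small.

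The first chapter contains notation and some known theorems.

The second chapter describes the model, earlier work, and elbows.

The third chapter proves global optimality and uniqueness. It also gives a convex problem that determines the upper hull of the fit within a factor 2 for arbitrary data.

The fourth chapter presents the algorithm and proves its convergence.

The fifth chapter contains two constructions. One shows that TUCKALS2 can fail at an arbitrarily sharp elbow, and the other that the constant 4 cannot be lowered.

The appendix extends uniqueness and convergence to $d$ reduced modes and $K>d^2$. For $d\ge3$ we do not claim that this constant is best possible.

## CHAPTER ONE

## Notation and preliminary results

### 1.1. Block matrices

All matrices are real. A block matrix $Z=(Z_1,\dots,Z_n)$ consists of $n$ frontal planes of order $l\times m$. For ordinary matrices $A$ and $B$ we write $AZB=(AZ_1B,\dots,AZ_nB)$. The inner product is $\langle Y,Z\rangle=\sum_k\operatorname{Tr}Y_k'Z_k$, with norm $\|\cdot\|$. The two *unfoldings* of $Z$ are
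$$Z_{(1)}=[Z_1\ \cdots\ Z_n],\qquad Z_{(2)}=[Z_1'\ \cdots\ Z_n'].$$

### 1.2. Projectors

A projector is a symmetric idempotent matrix, and $A\preceq B$ means that $B-A$ is positive semidefinite. For projectors $P$ and $Q$ the orthogonal decomposition $Z-PZQ=(I-P)Z+PZ(I-Q)$ gives
$$\|Z-PZQ\|^2\le\|(I-P)Z\|^2+\|Z(I-Q)\|^2.\tag{1.1}$$

### 1.3. Low rank approximation

We write $k_s(A)$ for the sum of the $s$ largest eigenvalues of $AA'$. By the theorem of Eckart and Young (1936), a truncated singular value decomposition is a best approximation of rank at most $s$. Its squared error is $\|A\|^2-k_s(A)$.

**Lemma 1.1.** Let the matrix $X$ have rank $s$ and smallest non-zero singular value $\omega$. Let $X'E=0$ and $EX'=0$, and let no singular value of $E$ exceed $\rho\omega$, where $\rho>0$. Then every $Y$ of rank at most $s$ satisfies
$$2|\langle E,Y-X\rangle|\le\rho\|Y-X\|^2 .$$

*Proof.* The matrix $X$ is a truncated singular value decomposition of $X\pm E/\rho$. Hence $\|E/\rho\|^2\le\|X\pm E/\rho-Y\|^2$. Expand the right hand side. ∎

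### 1.4. Two theorems from the literature

**Theorem 1.2** (minimax theorem; see Sion, 1958). Let $\Psi(x,y)$ be continuous on a product of two non-empty compact convex subsets of Euclidean spaces, convex in $x$ and concave in $y$. Then $\min_x\max_y\Psi=\max_y\min_x\Psi$.

For a graph $\Gamma$, let $\operatorname{cut}(\Gamma)$ be the largest number of edges between a set of vertices and its complement.

**Theorem 1.3** (Berman and Karpinski, 1999). There are constants $0<b<a\le1$ for which the following is NP-hard: given a 3-regular graph $\Gamma$ with $q$ edges, distinguish $\operatorname{cut}(\Gamma)\ge aq$ from $\operatorname{cut}(\Gamma)\le bq$.

## CHAPTER TWO

## The Tucker 2 model and the choice of the numbers of components

### 2.1. The model

The Tucker 2 model approximates $Z_k$ by $GC_kH'$, where $G$ has $s$ and $H$ has $t$ orthonormal columns. The block matrices of this form make up the set
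$$\mathcal M(s,t)=\{Y:\ \operatorname{rank}Y_{(1)}\le s,\ \operatorname{rank}Y_{(2)}\le t\}.$$
Put $P=GG'$ and $Q=HH'$. For fixed $P$ and $Q$ the best approximation is $PZQ$, and its *fit* is
$$p(P,Q)=\|PZQ\|^2 .$$
For $0\le s\le l$ and $0\le t\le m$, let $f(s,t)$ be the maximum of $p$ over projectors of ranks $s$ and $t$. The minimal *loss* over $\mathcal M(s,t)$ is
$$\sigma^*=\|Z\|^2-f(s,t).$$
A pair $(P,Q)$ is a *stationary point* if
$$(I-P)\Big(\sum_kZ_kQZ_k'\Big)P=0,\qquad (I-Q)\Big(\sum_kZ_k'PZ_k\Big)Q=0.\tag{2.1}$$
Every maximizer is stationary. These facts are in chapter three of Kroonenberg and de Leeuw (1977).

### 2.2. Earlier results on the global optimum

The TUCKALS2 algorithm improves $G$ and $H$ in turn. Its *rational start* takes the leading eigenvectors of $\sum_kZ_kZ_k'$ and $\sum_kZ_k'Z_k$. By (1.1) the loss $\sigma_0$ of this start satisfies
$$\sigma^*\le\sigma_0\le2\sigma^*\tag{2.2}$$
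(cf. De Lathauwer, De Moor and Vandewalle, 2000). Fahrbach and Ghadiri (2025) show that bounds of this type are tight. When half of the variation or less can be explained, (2.2) says nothing about the fit.

Xu (2018) and Li, Wang and Yang (2026) analyse the convergence of alternating algorithms to stationary points. Luo, Raskutti, Yuan and Zhang (2021) bound the distance of the iterates to an underlying low rank signal, given a good start and a strong signal.

Some assumption is needed for global optimality, since $f(1,1)$ is the squared spectral norm of $Z$, which is NP-hard to compute (Hillar and Lim, 2013).

### 2.3. Elbows

**Definition 2.1** (elbow). Let $s,t\ge1$ and $K\ge1$. The pair $(s,t)$ is an *elbow with ratio $K$* if there are $\alpha,\beta>0$ such that
$$f(s+a,t+b)\le f(s,t)+\alpha a+\beta b\qquad(0\le a\le l-s,\ 0\le b\le m-t),\tag{2.3}$$
$$f(s-1,t)\le f(s,t)-K\alpha,\qquad f(s,t-1)\le f(s,t)-K\beta.\tag{2.4}$$

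**Definition 2.2** (hull elbow). Such a pair is a *hull elbow with ratio $K$* if, for some $\mu_1>0$, it maximizes $f(s',t')-\mu(s'+t')$ over all $(s',t')$, both for $\mu=\mu_1$ and for $\mu=K\mu_1$.

The second definition says that $(s,t)$ lies on the upper hull of the plot of $f$ against $s+t$, and that the slope of this hull falls there by a factor of at least $K$. A hull elbow is an elbow, with $\alpha=\beta=\mu_1$. We prove the positive results for elbows and the negative ones for hull elbows, so the threshold is the same for both.

Both notions come from practice. The DIFFIT rule of Timmerman and Kiers (2000) takes the best fit for each total number of components, and compares each increment with the largest later one. Applied to the Tucker 2 model, a DIFFIT ratio of $K$ implies definition 2.1. Definition 2.2 is the convex hull rule of Ceulemans and Kiers (2006), with complexity measured by $s+t$. Their count of free parameters is not linear in $s$ and $t$, and is not covered here.

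Timmerman and Kiers met no local optima in simulations in which the numbers of components were specified correctly. Our results give a worst case counterpart of this observation. The idea that a clear elbow makes a hard problem easy was used for $k$-means by Ostrovsky, Rabani, Schulman and Swamy (2012).

## CHAPTER THREE

## The best approximation at an elbow

We will write $Z$ as the average of two block matrices, in such a way that the Tucker 2 solution solves an ordinary principal component problem for each of them.

### 3.1. Splitting the residuals

At an elbow both unfoldings of the residuals can have very large singular values. The residuals can nevertheless be split into a part that is small in the first mode and a part that is small in the second.

For $P=Q=0$ and $\gamma=0$ the next lemma is, up to constants, the non-commutative Varopoulos lemma of Pisier (2011, theorem 3.1). The use of level sets in the proof is his. We need a version relative to a given solution, with no loss in the constant.

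**Lemma 3.1.** Let $P$ and $Q$ be projectors of ranks $s,t\ge0$, let $R=Z-PZQ$, and let $\alpha,\beta,\gamma\ge0$. Suppose that all projectors $\tilde P\succeq P$ and $\tilde Q\succeq Q$ satisfy
$$p(\tilde P,\tilde Q)\le p(P,Q)+\alpha(\operatorname{rank}\tilde P-s)+\beta(\operatorname{rank}\tilde Q-t)+\gamma.\tag{3.1}$$
Then there are $E$ and $F$ with
$$E+F=R,\quad PE=0,\quad FQ=0,\quad \|E\|^2+\|F\|^2\le\|R\|^2,\tag{3.2}$$
such that, whenever $0\preceq S\preceq I-P$ and $0\preceq T\preceq I-Q$,
$$\Psi:=\operatorname{Tr}S(E_{(1)}E_{(1)}'-\alpha I)+\operatorname{Tr}T(F_{(2)}F_{(2)}'-\beta I)\le\gamma .$$
In particular, if $\gamma=0$ then $E_{(1)}E_{(1)}'\preceq\alpha I$ and $F_{(2)}F_{(2)}'\preceq\beta I$.

*Proof.* The pairs $(E,F)$ satisfying (3.2) form a compact convex set, and so do the pairs $(S,T)$. The function $\Psi$ is convex in $(E,F)$ and linear in $(S,T)$. By theorem 1.2 it suffices to find $(E,F)$ with $\Psi\le\gamma$ for each fixed $(S,T)$.

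Choose an orthonormal basis $g_1,\dots,g_l$ whose first $s$ members span the range of $P$ and whose other members are eigenvectors of $S$, with eigenvalues $x_i\in[0,1]$. Put $x_i=1$ for $i\le s$. Choose $h_j$ and $y_j$ in the same way for $Q$ and $T$.

Then $R$ is the sum of the mutually orthogonal *cells* $g_ig_i'Rh_jh_j'$, with squared norms $w_{ij}$. The cells with $i\le s$ and $j\le t$ vanish, and the others equal the corresponding cells of $Z$.

Give cell $(i,j)$ to $E$ if $i>s$ and $x_i\le y_j$, and to $F$ otherwise. Then (3.2) holds, and
$$\Psi=\sum_{i,j}w_{ij}\min(x_i,y_j)-\alpha\operatorname{Tr}S-\beta\operatorname{Tr}T .$$
For $0<\tau<1$ let $P_\tau$ project on the span of the $g_i$ with $x_i>\tau$, and $Q_\tau$ on the span of the $h_j$ with $y_j>\tau$. Then $P_\tau\succeq P$, $Q_\tau\succeq Q$, and
$$\Psi=\int_0^1\big[p(P_\tau,Q_\tau)-p(P,Q)-\alpha(\operatorname{rank}P_\tau-s)-\beta(\operatorname{rank}Q_\tau-t)\big]\,d\tau\le\gamma .$$

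For the last statement take $T=0$ and $S=gg'$, with $g$ a unit vector in the range of $I-P$, and recall that $PE=0$. The argument for $F$ is the same. ∎

Note that (3.2) implies $\|E-F\|^2=2\|E\|^2+2\|F\|^2-\|R\|^2\le\|R\|^2$.

### 3.2. Global optimality and uniqueness

**Theorem 3.2.** Let $(P,Q)$ be a stationary point with ranks $s,t\ge1$, and put $X=PZQ$. Let $\alpha,\beta>0$, $K\ge4$ and $\rho=2/\sqrt K$. Suppose that

a. condition (3.1) holds with $\gamma=0$;

b. the $s$-th largest eigenvalue of $X_{(1)}X_{(1)}'$ is at least $K\alpha$, and the $t$-th largest eigenvalue of $X_{(2)}X_{(2)}'$ is at least $K\beta$.

Then there is a $W^*$ with $\|W^*\|\le\|Z-X\|$ such that
$$\|Z+W^*-Y\|^2\ge\|Z+W^*-X\|^2+(1-\rho)\|Y-X\|^2\quad\text{if }\operatorname{rank}Y_{(1)}\le s,\tag{3.3}$$
$$\|Z-W^*-Y\|^2\ge\|Z-W^*-X\|^2+(1-\rho)\|Y-X\|^2\quad\text{if }\operatorname{rank}Y_{(2)}\le t.\tag{3.4}$$
Moreover, every $Y\in\mathcal M(s,t)$ satisfies
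$$(1-\rho)\|Y-X\|^2\le\|Z-Y\|^2-\|Z-X\|^2\le(1+\rho)\|Y-X\|^2.\tag{3.5}$$
Thus $X$ is a global solution, and it is the only one if $K>4$.

*Proof.* Take $E$ and $F$ from lemma 3.1 and put $W^*=E-F$. Then
$$Z+W^*=X+2E,\qquad Z-W^*=X+2F.$$
From $PE=0$ and $X=PX$ we get $X_{(1)}'E_{(1)}=0$. From $FQ=0$ we get $EQ=RQ=(I-P)ZQ$. Hence, by (2.1),
$$E_{(1)}X_{(1)}'=\sum_kE_kQZ_k'P=(I-P)\sum_kZ_kQZ_k'P=0 .$$
The singular values of $2E_{(1)}$ are at most $2\sqrt\alpha=\rho\sqrt{K\alpha}$. By b, lemma 1.1 applies to $X_{(1)}$ and $2E_{(1)}$, and gives
$$4|\langle E,Y-X\rangle|\le\rho\|Y-X\|^2\quad\text{if }\operatorname{rank}Y_{(1)}\le s .$$
Expanding $\|2E-(Y-X)\|^2$ now gives (3.3). The same argument in the second mode gives the corresponding bound for $F$, and (3.4).

For $Y\in\mathcal M(s,t)$ both bounds hold, and (3.5) follows from
$$\|Z-Y\|^2-\|Z-X\|^2=\|Y-X\|^2-2\langle E+F,Y-X\rangle .\qquad∎$$

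**Theorem 3.3.** If $(s,t)$ is an elbow with ratio $K\ge4$, every maximizer $(P,Q)$ of ranks $s,t$ satisfies the conditions of theorem 3.2. If $K>4$, the best approximation $X$ and the projectors $P$ and $Q$ are unique.

*Proof.* A maximizer is stationary, and a follows from (2.3). For a unit vector $g$ in the range of $P$, (2.4) gives
$$g'X_{(1)}X_{(1)}'g=p(P,Q)-p(P-gg',Q)\ge f(s,t)-f(s-1,t)\ge K\alpha.\tag{3.6}$$
The second mode is treated alike, so b holds. For $K>4$ it follows that $X$ is unique. By (3.6) the range of $P$ is the column space of $X_{(1)}$, so $X$ determines $P$, and likewise $Q$. ∎

### 3.3. An upper bound for the fit

For any block matrix $W$ define
$$\varphi(W)=\tfrac12k_s\big((Z+W)_{(1)}\big)+\tfrac12k_t\big((Z-W)_{(2)}\big).$$
This is the maximum of $\frac12\|P(Z+W)\|^2+\frac12\|(Z-W)Q\|^2$ over projectors of ranks $s$ and $t$. Hence $\varphi$ is convex. Let $\varphi^*$ be its minimum over $\|W\|\le\|Z\|$, and let $\hat f$ be the least concave majorant of $f$ on $[0,l]\times[0,m]$.

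**Theorem 3.4.**

a. For all $Z$, $s$, $t$ and $W$ we have $f(s,t)\le\hat f(s,t)\le\varphi(W)$ and $\varphi^*\le2\hat f(s,t)$.

b. At an elbow with ratio $K\ge4$ we have $\varphi^*=\varphi(W^*)=f(s,t)$.

*Proof.* a. Since $\|PZQ\|^2\le\frac12\|P(Z+W)Q\|^2+\frac12\|P(Z-W)Q\|^2$, we have $f\le\varphi(W)$. With $k_s$ and $k_t$ interpolated linearly, $\varphi(W)$ is concave in $(s,t)$. Hence $\hat f\le\varphi(W)$.

Let $\alpha s'+\beta t'+\gamma$ be an affine majorant of $f$ that equals $\hat f$ at $(s,t)$. As $f$ is non-decreasing, a negative $\alpha$ may be replaced by $0$ if $\gamma$ is replaced by $\gamma+\alpha l$, and similarly for $\beta$. Also $\gamma\ge f(0,0)=0$. Apply lemma 3.1 with $P=Q=0$, and let $S$ and $T$ project on the $s$ and $t$ leading left singular vectors of $E_{(1)}$ and $F_{(2)}$. Then
$$\varphi(E-F)=2k_s(E_{(1)})+2k_t(F_{(2)})\le2(\alpha s+\beta t+\gamma).$$

b. By (3.3), $X_{(1)}$ is a best rank $s$ approximation of $(X+2E)_{(1)}$. Since $\langle X,E\rangle=0$, this gives $k_s((Z+W^*)_{(1)})=\|X\|^2$. The same holds in the second mode. ∎

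## CHAPTER FOUR

## An algorithm that converges to the global optimum

### 4.1. Introduction

In this chapter $(s,t)$ is an elbow with ratio $K>4$, $X$ and $W^*$ are as in theorems 3.2 and 3.3, and $\theta=1-2/\sqrt K$.

The algorithm is dual ascent for two copies of the approximation, one for each mode. One copy per unfolding is a familiar device in nuclear norm methods (Tomioka, Hayashi and Kashima, 2010). Dual ascent for low rank problems with linear constraints was studied by Andersson, Carlsson and Olsson (2016). In general such a method solves only a convex relaxation. By chapter three, at an elbow the relaxation is exact.

### 4.2. The algorithm

Choose a step size $\eta>0$ and a block matrix $W_0$. Step $i$ has three substeps.

*G substep.* Let $P_i$ project on $s$ leading left singular vectors of $(Z+W_i)_{(1)}$, and put $A_i=P_i(Z+W_i)$.

*H substep.* Let $Q_i$ project on $t$ leading left singular vectors of $(Z-W_i)_{(2)}$, and put $B_i=(Z-W_i)Q_i$.

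*W substep.* Put $W_{i+1}=W_i-\eta(A_i-B_i)$.

Ties may be broken in any way. The current solution is $X_i=P_iZQ_i$, with loss $\sigma_i$. For $W_0=0$ the pair $(P_0,Q_0)$ is the rational start.

The difference $A_i-B_i$ is a subgradient of $\varphi$ at $W_i$. The *gap* $\varphi(W_i)-p(P_i,Q_i)$ is available at every step. By theorem 3.4a it bounds $\sigma_i-\sigma^*$ for any data, so a result can be checked without knowing that there is an elbow.

### 4.3. Convergence

Put $D_i=\|A_i-X\|^2+\|B_i-X\|^2$, so that $\|A_i-B_i\|^2\le2D_i$.

**Lemma 4.1.** Whatever the value of $W_i$,

a. $2\langle A_i-B_i,\,W_i-W^*\rangle\ge\theta D_i$;

b. $\sigma_i-\sigma^*\le2D_i$.

*Proof.* a. By the Eckart–Young theorem, $\|Z+W_i-X\|^2\ge\|Z+W_i-A_i\|^2$. Add (3.3) with $Y=A_i$ and expand, to get
$$2\langle W_i-W^*,A_i-X\rangle\ge\theta\|A_i-X\|^2 .$$
In the same way (3.4) gives $-2\langle W_i-W^*,B_i-X\rangle\ge\theta\|B_i-X\|^2$. Add the two inequalities.

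b. Let $Y=P_iXQ_i$. Since $(I-P_i)A_i=0$ and $B_i(I-Q_i)=0$, inequality (1.1) gives $\|Y-X\|^2\le D_i$. As $X_i$ is the best approximation for the pair $(P_i,Q_i)$, (3.5) gives $\sigma_i\le\|Z-Y\|^2\le\sigma^*+2D_i$. ∎

**Theorem 4.2.** Let $(s,t)$ be an elbow with ratio $K>4$, and let $0<\eta\le\theta/4$. For every $W_0$ the sequence $X_i$ converges to the best approximation $X$, and the gap tends to zero. If $W_0=0$ and $\eta=\theta/4$, then
$$\sum_{i\ge0}(\sigma_i-\sigma^*)\le\frac{16\,\sigma^*}{\theta^2},\qquad\text{and hence}\qquad\min_{i<N}\sigma_i\le\Big(1+\frac{16}{\theta^2N}\Big)\sigma^*.$$

*Proof.* By lemma 4.1a,
$$\|W_{i+1}-W^*\|^2\le\|W_i-W^*\|^2-\eta\theta D_i+2\eta^2D_i\le\|W_i-W^*\|^2-\tfrac12\eta\theta D_i.\tag{4.1}$$
Summation gives $\sum_iD_i\le2\|W_0-W^*\|^2/(\eta\theta)$. Thus $\sigma_i\to\sigma^*$ by lemma 4.1b, and $X_i\to X$ by (3.5). By convexity and theorem 3.4b,
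$$\varphi(W_i)-f(s,t)\le\langle A_i-B_i,W_i-W^*\rangle\le\sqrt{2D_i}\,\|W_0-W^*\|\to0,$$
so the gap tends to zero. The last statement follows from $\|W^*\|^2\le\sigma^*$. ∎

The number of steps does not depend on $l,m,n,s$ or $t$.

Exact arithmetic is not needed. If each eigenproblem is solved with an error $\zeta$ in the explained sum of squares, the right hand side of lemma 4.1a decreases by at most $2\zeta$. These errors, and those from rounding $W_i$, merely add up in (4.1). A non-zero $\sigma^*$ is at least a non-zero eigenvalue of $Z_{(1)}Z_{(1)}'$ or $Z_{(2)}Z_{(2)}'$, so for rational data polynomially many digits suffice. For fixed $K>4$, loss $(1+\varepsilon)\sigma^*$ is therefore reached in time polynomial in the length of the input and in $1/\varepsilon$.

### 4.4. High accuracy, and the boundary case

**Theorem 4.3.** Let $(s,t)$ be an elbow with ratio $K>4$, and let $0<\varepsilon<1$. A solution with loss at most $(1+\varepsilon)\sigma^*$ can be found in $O\big((lmn)^2\log(2/(\theta\varepsilon))\big)$ steps. Each step consists of two eigenproblems and polynomially many arithmetic operations.

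*Proof.* By (2.2) we may assume $\sigma^*>0$. Replace the W substep by the ellipsoid method. Start from the ball with centre $0$ and radius $2\sqrt{\sigma_0}$, and at the centre $W_i$ retain the half space $\langle A_i-B_i,W-W_i\rangle\le0$. By lemma 4.1a,
$$\langle A_i-B_i,W_i-W^*\rangle\ge\tfrac12\theta D_i\ge\theta\sqrt{D_i/8}\;\|A_i-B_i\| .$$
As long as $D_i>\varepsilon\sigma^*/2$, we thus have $A_i\ne B_i$, and the ball with centre $W^*$ and radius $\theta\sqrt{\varepsilon\sigma^*}/4$ is retained. This ball lies inside the initial one.

Each step multiplies the volume by at most $\exp(-1/(2lmn+2))$ (Grötschel, Lovász and Schrijver, 1988). So, by (2.2), some centre has $D_i\le\varepsilon\sigma^*/2$ within the stated number of steps. Return the best $X_i$ and apply lemma 4.1b. ∎

For arbitrary data the subgradients $A_i-B_i$ have norm at most $4\|Z\|$ on the ball $\|W\|\le\|Z\|$. The projected subgradient method therefore finds $\varphi^*$ within $\varepsilon\|Z\|^2$ in $O(\varepsilon^{-2})$ steps. By theorem 3.4b this also gives the optimal *value* when $K=4$. We make no claim about uniqueness in that case.

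## CHAPTER FIVE

## Two constructions

### 5.1. A sharp elbow at which TUCKALS2 fails

Let $0<w<1/3$, $Nw>1$ and $l=m=N+2$. Give position $(1,1)$ weight $1$, position $(2,2)$ weight $2w$, and positions $(2,j)$ and $(j,2)$ weight $w$ for $j\ge3$. Each of these positions gets its own frontal plane, whose only non-zero entry is the square root of its weight $w_{ij}$. Then $p(P,Q)=\sum w_{ij}P_{ii}Q_{jj}$, so $f$ is attained by selecting rows and columns.

We have $f(1,1)=1$ and $f(0,1)=f(1,0)=0$. The positions other than $(1,1)$ are the edges of a tree on rows and columns. Hence, for $a+b\ge1$,
$$f(1+a,1+b)\le1+w(a+b+2)\le1+3w(a+b).$$
So $(1,1)$ is an elbow with ratio $1/(3w)$, which can be as large as we like.

The rational start selects the second row and the second column. At that point both sums in (2.1) equal $\operatorname{diag}(0,2w,w,\dots,w)$. TUCKALS2 therefore stays there, with or without complete inner iterations, and obtains fit $2w$ instead of $1$. For $w<1/12$ the algorithm of chapter four, from the same start, converges to the optimum.

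### 5.2. Block matrices built from graphs

Take a bipartite graph, possibly with multiple edges, whose vertices are *row vertices* and *column vertices*. Each row vertex owns two rows of $Z$, and each column vertex owns two columns. Each edge $e=(u,v)$ carries a $2\times2$ matrix $C_e$ and has its own frontal plane. This plane equals $C_e$ in block $(u,v)$ and is zero elsewhere.

A *configuration* $\pi$ assigns a $2\times2$ projector $\Pi_v$ to each vertex. Its size $|\pi|$ is the sum of the ranks, and it is *regular* if all ranks equal 1. It defines block diagonal projectors $P$ and $Q$, with fit
$$p(\pi)=\sum_{e=(u,v)}\operatorname{Tr}\Pi_uC_e\Pi_vC_e'.\tag{5.1}$$
We call the terms of this sum the *values* of the edges.

**Lemma 5.1.** For every $\mu$,
$$\max_{s',t'}\,[f(s',t')-\mu(s'+t')]=\max_\pi\,[p(\pi)-\mu|\pi|].$$

*Proof.* For arbitrary projectors $P$ and $Q$, the fit is given by (5.1) with the diagonal blocks of $P$ and $Q$ in place of the $\Pi_v$. Thus $p-\mu(\operatorname{Tr}P+\operatorname{Tr}Q)$ is affine in each block separately. Each block lies in the set $0\preceq\Pi\preceq I$, whose extreme points are projectors. So the blocks can be replaced by projectors one at a time without a decrease. The opposite inequality is immediate. ∎

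### 5.3. A tree with more than one solution

Fix integers $L\ge2$ and $M\ge1$, and put $c^2=1/M$. For $j=1,\dots,L$ define positive numbers $\kappa_j$ and $\nu_j$ by
$$\kappa_j=1+\frac{3(j-1)}{L-1},\qquad \kappa_j\nu_j^2=c^2+1-\frac1{\kappa_{j+1}},\tag{5.2}$$
where $1/\kappa_{L+1}=0$. Let $\lambda=\max_j\nu_j^2$. We have $\nu_L^2=(1+c^2)/4$, and $(1-1/\kappa)/\kappa\le\frac14$ for all $\kappa>0$. Therefore
$$\lambda\le\frac14+\frac3{L-1}+\frac1M.\tag{5.3}$$

Take the rooted tree with levels $0,\dots,L$ in which every vertex that is not a leaf has $M$ children. Even levels consist of row vertices and odd levels of column vertices. An edge between levels $j-1$ and $j$ carries $\operatorname{diag}(c,\nu_j)$.

Add two *anchor* vertices. The first is joined to every leaf by an edge carrying $\operatorname{diag}(1,0)$, and to the second anchor by an edge carrying $\operatorname{diag}(\sqrt2,0)$.

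A projector of rank 1 has *angle* $\psi$ if it projects on $(\cos\psi,\sin\psi)'$. Let $p_0$ be the fit of the regular configuration with all angles zero.

The $\kappa_j$ serve as weights in the manner of the ground state proof of Hardy's inequality. They are chosen so that what a vertex gains from its parent by rotating is exactly what it loses on its children.

**Lemma 5.2.**

a. If $\pi$ has $N_0$ projectors of rank 0 and $N_2$ of rank 2, then
$$p(\pi)\le p_0-N_0+\lambda N_2 .$$

b. Let $\delta>0$. If every $\nu_j$ is replaced by $(1+\delta)\nu_j$, some regular configuration has fit larger than $p_0$.

*Proof.* a. For a vertex $v$ of rank 1, let $x_v$ be the squared sine of its angle. Consider a tree edge with parent $u$ and child $v$ at level $j$, and write $\kappa=\kappa_j$ and $\nu=\nu_j$. We claim that its value is at most $c^2-a_u+b_v$, where:

| rank of the vertex | 0 | 1 | 2 |
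|---|---|---|---|
| $a_u$ | $c^2$ | $c^2(1-1/\kappa)x_u$ | $0$ |
| $b_v$ | $0$ | $(\kappa\nu^2-c^2)x_v$ | $\nu^2$ |

Note that $\kappa\ge1$ and $\kappa\nu^2\ge c^2$. There are four cases.

1. If either rank is 0, the value is 0 and the bound is non-negative.
2. If $v$ has rank 2, the value is $c^2(1-x_u)+\nu^2x_u$ or $c^2+\nu^2$, according as $u$ has rank 1 or 2. Both satisfy the bound.
3. If $u$ has rank 2 and $v$ has rank 1, the value is $c^2+(\nu^2-c^2)x_v\le c^2+b_v$.
4. If both ranks are 1, with angles $\psi$ and $\chi$, the value is $(c\cos\psi\cos\chi+\nu\sin\psi\sin\chi)^2$.

In the fourth case bound the cross product by
$$2c\nu(\sin\psi\cos\chi)(\cos\psi\sin\chi)\le\frac{c^2}\kappa x_u(1-x_v)+\kappa\nu^2x_v(1-x_u).$$
After collecting terms, the value is at most
$$c^2-a_u+b_v-(1-1/\kappa)(\kappa\nu^2-c^2)\,x_ux_v,$$
which proves the claim.

Now collect the terms that belong to one tree vertex $v$ at level $j$, for ranks 0, 1 and 2 in that order. The edges to its children contribute
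$$-1,\qquad-(1-1/\kappa_{j+1})x_v,\qquad0 .$$
For a leaf the same three terms arise from its anchor edge, whose value is at most $0$, $1-x_v$ or $1$. By (5.2) the edge to its parent contributes
$$0,\qquad(1-1/\kappa_{j+1})x_v,\qquad\nu_j^2 .$$
The root has no parent, but $1-1/\kappa_1=0$. So each tree vertex contributes $-1$, $0$ or at most $\lambda$.

Finally, the edge between the anchors has value at most 2, and value 0 if an anchor has rank 0. This proves a.

b. Put $\psi_0=1$ and $\psi_j=c\psi_{j-1}/(\kappa_j\nu_j)$. Give level $j$ the angle $\tau\psi_j$, and the anchors the angle 0. After the replacement, an edge between levels $j-1$ and $j$ has value
$$c^2+\tau^2\big[-c^2\psi_{j-1}^2-c^2\psi_j^2+2(1+\delta)c\nu_j\psi_{j-1}\psi_j\big]+O(\tau^4).$$
The choice of $\psi_j$ gives $2c\nu_j\psi_{j-1}\psi_j=c^2\psi_{j-1}^2/\kappa_j+\kappa_j\nu_j^2\psi_j^2$. With the original $a_u$ and $b_v$, the value is therefore
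$$c^2-a_u+b_v+2\delta c\nu_j\psi_{j-1}\psi_j\tau^2+O(\tau^4).$$
The edges at the anchors attain their bounds in a. The same cancellation gives $p=p_0+C\delta\tau^2+O(\tau^4)$ with $C>0$. Take $\tau$ small. ∎

**Lemma 5.3.** Let $1\le K<4$. There are a graph with rational diagonal matrices $C_e$, and numbers $\mu_1,\Delta>0$, with the following properties. Here $N$ is the number of vertices and $g$ is the largest fit of a regular configuration.

a. For $\mu=\mu_1$ and $\mu=K\mu_1$, every configuration that is not regular satisfies
$$p(\pi)-\mu|\pi|\le g-\mu N-\Delta.$$

b. Every regular configuration consisting of diagonal projectors has fit less than $g$.

*Proof.* By (5.3) we can choose $L$, $M$ and $\mu_1$ with $\lambda<\mu_1\le K\mu_1<1$. Lemma 5.2a gives $g=p_0$ and
$$p(\pi)-\mu|\pi|\le p_0-\mu N-(1-\mu)N_0-(\mu-\lambda)N_2 .$$
So a holds for the tree with its anchors. Maxima of $p$ over fixed compact sets of configurations depend continuously on the $C_e$. Hence a still holds, with a smaller $\Delta$, after the replacement in lemma 5.2b with a small $\delta$. We then have $g>p_0$, and we may assume $(1+\delta)^2\lambda\le1$.

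In a regular diagonal configuration, call a vertex *turned* if its angle is $\pi/2$. Compared with $p_0$, a turned tree vertex loses 1 on the edges below it, and gains at most $(1+\delta)^2\lambda$ on the edge to its parent. Turning an anchor gains nothing. So the fit is at most $p_0<g$, which is b.

By continuity again, both properties survive when the diagonal entries are replaced by sufficiently close rational numbers. ∎

We call this graph the *unit*, and its regular configurations of fit $g$ *optimal*. Let $J=\operatorname{diag}(1,-1)$. Since all $C_e$ are diagonal, replacing every $\Pi_v$ by $J\Pi_vJ$ preserves the fit.

By b we can fix a vertex, the *port*, at which some optimal configuration is not diagonal. For a regular configuration let $y$ be twice the off-diagonal entry at the port. Let $y^*>0$ be the maximum of $|y|$ over the optimal configurations. Both $y^*$ and $-y^*$ occur. By interchanging rows and columns we can make the port a vertex of either kind.

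### 5.4. The constant 4 is best possible

**Theorem 5.4.** Let $1\le K<4$.

a. There are data with a hull elbow of ratio $K$ at which the best approximation is not unique.

b. There is an $\varepsilon>0$, depending only on $K$, for which the following is NP-hard: given rational $Z$ and a pair $(s,t)$ that is promised to be a hull elbow with ratio $K$, compute $f(s,t)$ within $\varepsilon\|Z\|^2$.

In particular, under this promise it is NP-hard to approximate the minimal loss within a factor $1+\varepsilon$, or the maximal fit within a factor $1-\varepsilon$.

*Proof.* a. Take the unit, and let $s$ and $t$ be its numbers of row and column vertices. By lemmas 5.1 and 5.3a, $(s,t)$ is a hull elbow with ratio $K$ and $f(s,t)=g$. There are at least two optimal pairs $(P,Q)$. They give different approximations, because (3.6) holds at any elbow and shows that $X$ determines $P$ and $Q$.

b. Let $\Gamma$ be a 3-regular graph with $q$ edges, and thus $2q/3$ vertices. For each vertex of $\Gamma$ take a copy of the unit with a row port. For each edge take a copy with a column port.

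For an edge $e=uv$ of $\Gamma$, oriented in any way, *link* the port of $e$ to the port of $u$ with sign $+1$, and to the port of $v$ with sign $-1$. With $d_{\pm1}=(1,\pm1)'$, a link with sign $z$ consists of two edges, carrying
$$\xi\,d_1d_z'\qquad\text{and}\qquad\xi\,d_{-1}d_{-z}' .$$
The rational constant $\xi>0$ is chosen below. The value of a link always lies in $[0,8\xi^2]$. If both copies are regular, with port values $y$ and $\tilde y$, it equals $2\xi^2(1+zy\tilde y)$. Each copy has at most three links.

Take $a$ and $b$ from theorem 1.3, and choose $\bar y>y^*$ with $b\bar y^2<a(y^*)^2$. By compactness there is a $\Delta'>0$ such that every regular configuration of the unit with $|y|\ge\bar y$ has fit at most $g-\Delta'$. Choose $\xi$ with
$$24\xi^2<\min(\Delta,\Delta').$$
None of these constants depends on $\Gamma$, so $Z$ is constructed in polynomial time.

Let $\mu$ be $\mu_1$ or $K\mu_1$, and consider a configuration that maximizes $p(\pi)-\mu|\pi|$. Suppose that some copy is not regular, or has $|y|\ge\bar y$. Replacing its configuration by an optimal one gains at least $\min(\Delta,\Delta')$, and loses at most $24\xi^2$ on the links. This is impossible. Hence every maximizer is regular, with all $|y|<\bar y$.

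All regular configurations have the same ranks $(s,t)$, namely the numbers of row and column vertices. By lemma 5.1, $(s,t)$ is a hull elbow with ratio $K$, and $f(s,t)$ is the largest fit of a regular configuration. The fit of a regular configuration is
$$\sum_{\text{copies}}p(\text{copy})+4\xi^2q+2\xi^2\sum_{e=uv}y_e(y_u-y_v).$$
The last sum is affine in each variable. Its maximum over the cube $|y|\le h$ is therefore attained at a corner, and equals $2h^2\operatorname{cut}(\Gamma)$. With $c_0=5g/3+4\xi^2$ we obtain
$$c_0q+4\xi^2(y^*)^2\operatorname{cut}(\Gamma)\ \le\ f(s,t)\ \le\ c_0q+4\xi^2\bar y^2\operatorname{cut}(\Gamma).$$

In the first case of theorem 1.3, $f(s,t)/q$ is at least $c_0+4\xi^2a(y^*)^2$. In the second it is at most the smaller constant $c_0+4\xi^2b\bar y^2$. Since $\|Z\|^2$ is a constant multiple of $q$, an estimate of $f(s,t)$ within $\varepsilon\|Z\|^2$ separates the cases when $\varepsilon$ is small enough. ∎

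## APPENDIX

## The general Tucker model

Let $Z$ have $d$ reduced modes, and possibly further modes that are not reduced. The projector $P_j$ acts on mode $j$, and $Z_{(j)}$ is the unfolding in that mode. For $r=(r_1,\dots,r_d)$, let $f(r)$ be the maximum of $\|P_1\cdots P_dZ\|^2$ over projectors of these ranks.

With $e_j$ the unit vectors, call $r$ an elbow with ratio $K$ if all $r_j\ge1$ and there are $\alpha_j>0$ such that
$$f(r+a)\le f(r)+\sum_j\alpha_ja_j\quad\text{for all admissible }a\ge0,\qquad f(r-e_j)\le f(r)-K\alpha_j\quad\text{for all }j.$$

The algorithm now keeps arrays $W_1,\dots,W_d$, initially zero. In each step it computes the rank $r_j$ truncation $A_j$ of $Z+W_j$ in mode $j$, and replaces $W_j$ by $W_j-\eta(A_j-\bar A)$, where $\bar A$ is the mean of the $A_j$. The current solution is $Z$ multiplied by the $d$ projectors just found.

**Theorem A.1.** Let $r$ be an elbow with ratio $K>d^2$, and put $\theta=1-d/\sqrt K$ and $\eta=\theta/2$. Then the best approximation is unique, the current solutions converge to it, and their losses satisfy
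$$\sum_i(\sigma_i-\sigma^*)\le8d(d-1)\sigma^*/\theta^2 .$$

*Proof.* Let $X=P_1\cdots P_dZ$ be optimal, and put $R=Z-X$. Repeat the proof of lemma 3.1 with $d$ bases. Give each cell to a mode with the smallest value $x$, among the modes in which its index exceeds $r_j$. This yields
$$R=\sum_jE_j,\qquad P_jE_j=0,\qquad\sum_j\|E_j\|^2\le\sigma^*,\qquad (E_j)_{(j)}(E_j)_{(j)}'\preceq\alpha_jI .$$

Let $\mathcal P_j$ be the product of all the projectors except $P_j$. It annihilates every $E_k$ with $k\ne j$, so $\mathcal P_jE_j=\mathcal P_jR=(I-P_j)\mathcal P_jZ$. Since $P_j$ is optimal given the other projectors,
$$(E_j)_{(j)}X_{(j)}'=(I-P_j)(\mathcal P_jZ)_{(j)}(\mathcal P_jZ)_{(j)}'P_j=0 .$$
As in (3.6), $X_{(j)}$ has rank $r_j$, and its non-zero singular values are at least $\sqrt{K\alpha_j}$. Lemma 1.1 thus applies to $X_{(j)}$ and $d(E_j)_{(j)}$, with $\rho=d/\sqrt K$. Averaging over $j$ gives (3.5), and hence uniqueness.

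Put $W_j^*=dE_j-R$. These arrays sum to zero, as the $W_j$ do, and $\sum_j\|W_j^*\|^2\le d(d-1)\sigma^*$. Since $Z+W_j^*=X+dE_j$, the analogue of (3.3) holds in each mode. With $D=\sum_j\|A_j-X\|^2$, the proof of lemma 4.1 gives
$$2\sum_j\langle A_j-\bar A,W_j-W_j^*\rangle=2\sum_j\langle A_j-X,W_j-W_j^*\rangle\ge\theta D,$$
and shows that the current loss is at most $\sigma^*+2D$.

Finally, $\sum_j\|A_j-\bar A\|^2\le D$. So each step lowers $\sum_j\|W_j-W_j^*\|^2$ by at least $(\eta\theta-\eta^2)D=\theta^2D/4$. Summation gives the bound, and (3.5) gives the convergence. ∎

For Tucker's three-mode model a ratio above 9 is therefore sufficient. The exact threshold for $d\ge3$ remains open.

## REFERENCES

Andersson, F., Carlsson, M. and Olsson, C. (2016). Convergence of dual ascent in non-convex/non-differentiable optimization. arXiv:1609.06576.

Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. *Proceedings of ICALP 1999*, LNCS 1644, 200–209.

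Ceulemans, E. and Kiers, H.A.L. (2006). Selecting among three-mode principal component models of different types and complexities: a numerical convex hull based method. *British Journal of Mathematical and Statistical Psychology*, 59, 133–150.

De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). A multilinear singular value decomposition. *SIAM Journal on Matrix Analysis and Applications*, 21, 1253–1278.

Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. *Psychometrika*, 1, 211–218.

Fahrbach, M. and Ghadiri, M. (2025). A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

Hillar, C.J. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *Journal of the ACM*, 60, article 45.

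Kroonenberg, P.M. and de Leeuw, J. (1977). *TUCKALS2: A principal component analysis of three mode data*. Research bulletin, University of Leiden.

Li, R.-C., Wang, L. and Yang, M. (2026). Convergence analysis of two alternating iterative schemes for Tucker decomposition. arXiv:2605.17793.

Luo, Y., Raskutti, G., Yuan, M. and Zhang, A.R. (2021). A sharp blockwise tensor perturbation bound for orthogonal iteration. *Journal of Machine Learning Research*, 22. arXiv:2008.02437.

Ostrovsky, R., Rabani, Y., Schulman, L.J. and Swamy, C. (2012). The effectiveness of Lloyd-type methods for the k-means problem. *Journal of the ACM*, 59, article 28.

Pisier, G. (2011). Real interpolation between row and column spaces. arXiv:1109.1860.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8, 171–176.

Timmerman, M.E. and Kiers, H.A.L. (2000). Three-mode principal components analysis: choosing the numbers of components and sensitivity to local optima. *British Journal of Mathematical and Statistical Psychology*, 53, 1–16.

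Tomioka, R., Hayashi, K. and Kashima, H. (2010). Estimation of low-rank tensors via convex optimization. arXiv:1010.0789.

Xu, Y. (2018). On the convergence of higher-order orthogonal iteration. *Linear and Multilinear Algebra*, 66, 2247–2265.
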